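\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{Maximal Pyramids in the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monic Hurwitz polynomials of degree $n\ge3$ form a non-convex region in $\mathbb{R}^n$. We show that every point of this region lies inside an explicit infinite pyramid with $n$ facets which is stable and is contained in no larger stable convex set. We also find all pyramids with this maximality property: they form two families, each with $n-2$ parameters. Finally, for an arbitrary stable apex we give a necessary and sufficient condition for the stability of the pyramidal polytope of Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu. In particular, their hypothesis $\alpha_k\ge1$ can be weakened to $\alpha_k\ge1/4$, and this constant is sharp.
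\end{abstract}

\section{Introduction}

Let $n\ge3$. We identify the real polynomial
\[
a(s)=a_1+a_2s+\dots+a_ns^{n-1}+s^n
\]
with the vector $a=(a_1,\dots,a_n)^T$, and call it stable if its roots have negative real parts \cite{Barmish,BCK}. Put
\[
\mathcal{H}^n=\{a\in\mathbb{R}^n:\ a(s)\text{ is stable}\}.
\]
The shifts $a(s\pm\varepsilon)$ show that the closure of $\mathcal{H}^n$ consists of the polynomials without roots in $\operatorname{Re}s>0$, and that $\mathcal{H}^n$ is the interior of its closure.

Let $V_n$ be the space of real polynomials of degree at most $n$, and let $c_k(f)$ be the coefficient of $s^k$ in $f$. By a \emph{pyramid} we mean a set
\begin{equation}\label{pyr}
\mathcal{P}=\Big\{f=\sum_{j=0}^n\lambda_jP_j:\ \lambda_j\ge0,\ c_n(f)=1\Big\}\subset\mathbb{R}^n,
\end{equation}
where $P_0,\dots,P_n$ is a basis of $V_n$ with all $c_n(P_j)\ge0$. If every $P_j$ has degree $n$, then $\mathcal{P}$ is the convex hull of $n+1$ points. If exactly one has degree $n$, then $\mathcal{P}$ is an \emph{infinite pyramid}, spanned by $n$ rays from one vertex. A pyramid is \emph{stable} if its interior lies in $\mathcal{H}^n$. A stable pyramid is \emph{maximal} if no strictly larger convex set, of any shape, has its interior in $\mathcal{H}^n$.

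Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu \cite{DEB} constructed a bounded stable pyramid with $n$ vertices on $\partial\mathcal{H}^n$. Its apex is $\prod_k(s^2+\alpha_ks+\alpha_k)$, with distinct $\alpha_k\ge1$ and an extra linear factor when $n$ is odd. They continued the study of stable polytopes, including infinite ones, in \cite{DEB19,DEB20}. (We have not been able to consult these two papers, so special cases of Corollary~\ref{apex} and Theorem~\ref{criterion} may appear there.) Nurges, Belikov and Artemchuk \cite{NBA} generate stable, possibly truncated, cones from rays that start at a given stable point. Other convex inner approximations come from positive realness \cite{HSK}, and from sector or sign conditions at finitely many frequencies \cite{KD,MDB}. Our pyramids are also cut out by sector conditions, so their stability is in the spirit of \cite{KD,MDB}. As far as we know, their maximality and their classification are new.

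Our purpose is to remove the restriction on the given stable point and to make the pyramid impossible to enlarge. Theorem~\ref{exist} places \emph{every} stable polynomial inside an explicit maximal pyramid. Theorem~\ref{class} shows that our construction gives all maximal pyramids. In particular, a pyramid that is bounded or has a stable vertex, as in \cite{DEB}, is never maximal. Theorem~\ref{criterion} decides exactly when the construction of \cite{DEB} gives a stable polytope, and contains both theorems of that paper.

\section{Maximal pyramids in $\mathcal{H}^n$}

For real $x$ and $y$ put
\[
e_x(s)=(1-x)s^2+x,\qquad d_y(s)=(1-y)s+y.
\]
A \emph{staircase} is a path from $(0,0)$ to $(1,1)$ with $n$ steps of positive length, directed alternately to the right and upwards. The first step may have either direction, so there are two families of staircases, each with $n-2$ parameters. Denote the corners, including the endpoints, by $(x_j,y_j)$, $j=0,\dots,n$.

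Let $0=t_0<t_1<\dots<t_{m+1}=1$ be the different abscissas of the corners. Let $\eta_0<\dots<\eta_m$ be the heights of the horizontal steps, so that the $k$th of them joins $(t_k,\eta_k)$ to $(t_{k+1},\eta_k)$. Let $\nu,\mu\in\{1,2\}$ be the numbers of corners on the lines $x=0$ and $x=1$. Then $n+1=2m+\nu+\mu$. Define
\begin{equation}\label{gen}
N(s)=s^\nu\prod_{k=1}^m e_{t_k}(s),\qquad
G_j(s)=N(s)\,\frac{d_{y_j}(s)}{e_{x_j}(s)}\quad(j=0,\dots,n).
\end{equation}
We have $\deg N=n+1-\mu$. Since $e_0=s^2$, $d_0=s$ and $e_1=d_1=1$, every $G_j$ is a polynomial in $V_n$ with nonnegative coefficients. The corner $(0,\eta_0)$ gives the only $G_j$ with $G_j(0)\ne0$, and the corner $(1,\eta_m)$ gives the only $G_j$ of degree $n$.

The quotients $G_j/N$ with a common abscissa are linearly independent. Those with $x_j=1$ are polynomials. The others are strictly proper, and different abscissas give different poles. Hence $G_0,\dots,G_n$ is a basis of $V_n$, and (\ref{pyr}) with $P_j=G_j$ is an infinite pyramid. We call it a \emph{staircase pyramid}. It is described by $n$ linear inequalities. This is the least possible number, since the closure of $\mathcal{H}^n$ contains no line.

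For example, take $n=4$, $\nu=1$, $t_1=q/(1+q)$ and $\eta_1=r/(1+r)$ with $q,r>0$. Up to positive factors, the polynomials (\ref{gen}) are
\[
s^2+q,\quad s^2,\quad s(s+r),\quad s(s^2+q)(s+r),\quad s(s^2+q),
\]
and the pyramid is
\[
a_1\ge0,\qquad a_4\ge r,\qquad a_2\ge qa_4,\qquad
a_3\ge q+\frac{a_1}{q}+\frac{a_2-qa_4}{r}.
\]

It is convenient to argue with cones. Let $\widehat{\mathcal{H}}\subset V_n$ be the set of positive multiples of the polynomials in $\mathcal{H}^n$. The positive multiples of the interior points of (\ref{pyr}) form the open cone
\[
K=\Big\{\sum_j\lambda_jP_j:\ \text{all }\lambda_j>0\Big\}.
\]
Thus $\mathcal{P}$ is maximal if and only if $K$ is maximal among the open convex cones contained in $\widehat{\mathcal{H}}$.

For $t\in[0,1]$ let $L_t$ be the two-dimensional space of linear functionals on $V_n$ that vanish on $e_tV_{n-2}$. Then $L_0=\operatorname{span}\{c_0,c_1\}$ and $L_1=\operatorname{span}\{c_{n-1},c_n\}$. For $0<t<1$, the elements of $L_t$ are the real-linear functions of $f(i\omega_t)$, where $\omega_t=\sqrt{t/(1-t)}$. We need three facts.

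\begin{itemize}
\item[(a)] A limit of functionals from $L_u$, as $u\to t$, belongs to $L_t$. Moreover, $L_t\cap L_u=\{0\}$ for $t\ne u$. Indeed, $e_t$ and $e_u$ have the same span as $1$ and $s^2$, and $V_{n-2}+s^2V_{n-2}=V_n$ for $n\ge3$.

\item[(b)] For every nonempty open convex cone in $\widehat{\mathcal{H}}$ and every $t\in(0,1)$, some nonzero functional in $L_t$ is nonnegative on the cone. This is the separation theorem, since the cone does not meet the subspace $e_tV_{n-2}$.

\item[(c)] Let $P_0,\dots,P_n$ be a basis of $V_n$ with dual basis $\ell_0,\dots,\ell_n$. Suppose that $e_{x_j}P_j=A+y_jB$ for some real $x_j,y_j$ and fixed polynomials $A,B$. If $t\in(0,1)$ differs from all $x_j$, then $L_t$ consists of the functionals
\begin{equation}\label{dual}
\sum_{j=0}^n\frac{\xi(y_j)}{x_j-t}\,\ell_j,\qquad \xi:\mathbb{R}\to\mathbb{R}\ \text{affine}.
\end{equation}
Indeed, $e_x(i\omega_t)=(x-t)/(1-t)$, so that
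\[
P_j(i\omega_t)=(1-t)\,\frac{A(i\omega_t)+y_jB(i\omega_t)}{x_j-t}.
\]
Hence every element of $L_t$ has the form (\ref{dual}), and these functionals form a space of dimension at most two.
\end{itemize}

\begin{theorem}\label{exist}
Every staircase pyramid is stable and maximal. Every point of $\mathcal{H}^n$ is an interior point of a staircase pyramid.
\end{theorem}

\begin{proof}
\emph{Stability.} Let $\operatorname{Re}s>0$. By conjugation we may assume that $\psi=\arg s\in[0,\pi/2)$. Along the staircase, $\arg d_{y_j}(s)$ is nonincreasing from $\psi$ to $0$, and $\arg e_{x_j}(s)$ is nonincreasing from $2\psi$ to $0$. Therefore the numbers $\psi_j=\arg d_{y_j}(s)-\arg e_{x_j}(s)$ satisfy
\[
-\psi\le\psi_l-\psi_j\le2\psi\qquad(j<l).
\]
Since $N(s)\ne0$, the numbers $G_j(s)$ are nonzero and lie in a sector of opening $2\psi<\pi$. So no polynomial of the pyramid vanishes at $s$. The pyramid lies in the closure of $\mathcal{H}^n$, and its interior lies in $\mathcal{H}^n$.

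\emph{Maximality.} Let $K\subset K'\subset\widehat{\mathcal{H}}$, where $K'$ is an open convex cone, and let $\ell_0,\dots,\ell_n$ be dual to $G_0,\dots,G_n$. It is enough to show that every $\ell_j$ is nonnegative on $K'$.

Fix $k\in\{0,\dots,m\}$ and $t\in(t_k,t_{k+1})$. Fact (c) applies with $A=sN$ and $B=(1-s)N$. By (b), some nonzero functional (\ref{dual}) is nonnegative on $K'$. It is nonnegative at each $G_j$, so its coefficients are nonnegative. The corners $(t_k,\eta_k)$ and $(t_{k+1},\eta_k)$ give $\xi(\eta_k)\le0$ and $\xi(\eta_k)\ge0$. Hence $\xi(y)=\gamma(y-\eta_k)$ with $\gamma\neq0$. The ratios $(y_j-\eta_k)/(x_j-t)$ are nonnegative and not all zero, so $\gamma>0$. We conclude that
\[
\sum_{j=0}^n\frac{y_j-\eta_k}{x_j-t}\,\ell_j\ge0\quad\text{on }K'\qquad(t_k<t<t_{k+1}).
\]
Multiply by $t-t_k$ and let $t\to t_k$, or multiply by $t_{k+1}-t$ and let $t\to t_{k+1}$. This gives
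\[
\sum_{x_j=t_k}(\eta_k-y_j)\ell_j\ge0,\qquad
\sum_{x_j=t_{k+1}}(y_j-\eta_k)\ell_j\ge0\qquad\text{on }K'.
\]
Each sum has at most one nonzero term, and its coefficient is positive. As $k$ varies, we obtain $\ell_j\ge0$ on $K'$ for all corners except $(0,\eta_0)$ and $(1,\eta_m)$. The functionals of these two corners are positive multiples of $c_0$ and $c_n$, which are positive on $\widehat{\mathcal{H}}$. Thus $K'=K$.

\emph{Covering.} Let $a\in\mathcal{H}^n$. Take $\nu=1$ and write $n=2m+\mu$ with $\mu\in\{1,2\}$, so that $m\ge1$. Choose $0=\eta_0<\dots<\eta_m$, where $\eta_m=1$ if $\mu=1$ and $\eta_m<a_n/(1+a_n)$ if $\mu=2$. Put $\rho_k=(\eta_{k-1}+\eta_k)/2$.

The continuous argument $\theta(\omega)$ of $a(i\omega)$ increases from $0$ to $n\pi/2$ on $[0,\infty)$. The difference $\theta(\omega)-\arg d_{\rho_k}(i\omega)$ starts at $0$ and tends to $(n-1)\pi/2\ge m\pi$. So for $k=1,\dots,m$ there is $t_k\in(0,1)$ with
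\begin{equation}\label{phase}
\theta(\omega_{t_k})=\big(k-\tfrac12\big)\pi+\arg d_{\rho_k}(i\omega_{t_k}).
\end{equation}
The right side lies in $((k-\frac12)\pi,k\pi)$, whence $t_1<\dots<t_m$. These data define a staircase. Write $a=\sum\lambda_jG_j$. We show that all weights are positive.

At $s=i\omega_{t_k}$ only the two polynomials $G_j$ with $x_j=t_k$ are nonzero. If $\lambda,\lambda'$ are their weights, then at this point
\[
a=(N/e_{t_k})\,(\lambda d_{\eta_{k-1}}+\lambda'd_{\eta_k}).
\]
The value of the first factor is a positive multiple of $i(-1)^{k-1}$. By (\ref{phase}), the value of the second is a positive multiple of that of $d_{\rho_k}=(d_{\eta_{k-1}}+d_{\eta_k})/2$. An element of $V_1$ is determined by its value at a non-real point, so $\lambda=\lambda'>0$.

The weights of $(0,\eta_0)$ and $(1,\eta_m)$ are positive because $c_0(a)>0$ and $c_n(a)>0$. If $\mu=2$, the weight $\lambda_n$ of $(1,1)$ remains. In this case $N$ is an odd polynomial of degree $n-1$, so the polynomial part of $a/N$ is $\gamma(s+a_n)$ with $\gamma>0$. It also equals $\lambda_{n-1}d_{\eta_m}+\lambda_n$. Therefore
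\[
\lambda_n=\gamma\Big(a_n-\frac{\eta_m}{1-\eta_m}\Big)>0.\qedhere
\]
\end{proof}

Bounded pyramids of the shape considered in \cite{DEB} are now available at every stable point.

\begin{corollary}\label{apex}
For every $a^0\in\mathcal{H}^n$ there are stable pyramids $\operatorname{conv}\{a^0,a^1,\dots,a^n\}$ of arbitrarily large volume with $a^1,\dots,a^n\in\partial\mathcal{H}^n$.
\end{corollary}

\begin{proof}
Take the staircase pyramid just constructed around $a^0$. Let $v$ be its vertex, and let $J$ be the set of the $n$ indices with $\deg G_j<n$. For $j\in J$ and $\tau>0$, the polynomial $v+\tau G_j$ is divisible by $s$ if $j\ne0$ and by $e_{t_1}$ if $j=0$. So it lies on $\partial\mathcal{H}^n$. The convex hull of these $n$ points and $a^0=v+\sum_{j\in J}\lambda_jG_j$ lies in the staircase pyramid. Its volume is a fixed positive multiple of $\tau^{n-1}|\tau-\sum_{j\in J}\lambda_j|$.
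\end{proof}

We turn to the converse of Theorem~\ref{exist}.

\begin{theorem}\label{class}
Every maximal pyramid is a staircase pyramid. In particular, it is unbounded, and its only vertex has the root $s=0$.
\end{theorem}

\begin{proof}
Let the pyramid (\ref{pyr}) be maximal. The $P_j$ have nonnegative coefficients, so we may assume $P_j(1)=1$. Let $\ell_0,\dots,\ell_n$ be the dual basis. A nonzero functional $\varphi$ that is nonnegative on $K$ has a unique positive multiple $[\varphi]$ in the simplex $\operatorname{conv}\{\ell_0,\dots,\ell_n\}$.

\emph{Step 1. Each $\ell_j$ belongs to one of the spaces $L_t$.}
For each $t\in(0,1)$ choose, in any way, a nonzero $\varphi_t\in L_t$ that is nonnegative on $K$. This is possible by (b). Let $Z$ be the closure of
\[
\{[c_0],[c_n]\}\cup\{[\varphi_t]:0<t<1\}.
\]
We claim that $Z$ contains every $\ell_j$. Since $Z$ is compact, the set
\[
K'=\{f\in V_n:\ \varphi(f)>0\text{ for all }\varphi\in Z\}
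\]
is an open convex cone containing $K$. Its members have $c_n>0$ and no roots on the imaginary axis. By continuity of the roots $K'\subset\widehat{\mathcal{H}}$, so $K'=K$. If $\ell_j\notin Z$, then $\sum_{l\ne j}P_l\in K'\setminus K$, a contradiction.

By (a), $\ell_j\in L_{x_j}$ for a unique $x_j\in[0,1]$. At most two indices share a value of $x_j$, since $\dim L_t=2$.

\emph{Step 2. The polynomials $R_j=e_{x_j}P_j$ lie on a line.}
Define functionals $\tilde\ell_j$ on $V_{n+2}$ as follows. If $x_j<1$, put $\tilde\ell_j(f)=(1-x_j)\,\ell_j(f\bmod e_{x_j})$. If $x_j=1$ and $\ell_j=\alpha c_n+\beta c_{n-1}$, put $\tilde\ell_j=-\alpha c_{n+2}-\beta c_{n+1}$. In both cases
\[
\tilde\ell_j(e_uf)=(u-x_j)\,\ell_j(f)\qquad(f\in V_n,\ u\in\mathbb{R}).
\]
Taking $u=2$ shows that the $\tilde\ell_j$ are linearly independent. Their common kernel $U$ therefore has dimension $(n+3)-(n+1)=2$. Taking $u=x_l$ and $f=P_l$ shows that $R_l\in U$. Since $R_l(1)=1$ for all $l$, there are $A,B\in U$ with $B\neq0$, and real numbers $y_j$, such that
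\[
R_j=A+y_jB\qquad(j=0,\dots,n).
\]
The $n+1$ points $(x_j,y_j)$ are distinct, because the $P_j$ are.

If $h$ of these points have the same ordinate, then one nonzero polynomial belongs to $e_xV_n$ for $h$ different values $x\in[0,1]$. The $e_x$ with $x<1$ are pairwise coprime quadratics, and $e_1V_n=V_n$. Counting degrees gives $2h\le n+2$. Since $n\ge3$,
\begin{equation}\label{few}
\text{fewer than $n$ of the points have any given ordinate.}
\end{equation}
In particular, we may normalize so that $\min y_j=0$ and $\max y_j=1$. We remain free to replace $y$ by $1-y$.

\emph{Step 3. A selection property.}
Let $0=t_0<\dots<t_{m+1}=1$ be the different numbers among $0,1,x_0,\dots,x_n$. For $k=0,\dots,m$ let $\Xi_k$ be the set of affine functions $\xi\not\equiv0$ with
\[
\xi(y_j)\le0\ \text{ if }x_j\le t_k,\qquad \xi(y_j)\ge0\ \text{ if }x_j\ge t_{k+1}.
\]
These sets are nonempty by (b) and (c). Choose arbitrary $\xi_k\in\Xi_k$. For $t\in(t_k,t_{k+1})$ let $\varphi_t$ be the functional (\ref{dual}) with $\xi=\xi_k$. It is nonzero, and nonnegative on $K$. On each of these intervals the coordinates of $[\varphi_t]$ are bounded rational functions of $t$, so they have one-sided limits at both ends. At $t_1,\dots,t_m$ let $\varphi_t$ be one of these limits, which is allowed by (a).

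Apply Step 1 to this choice. By (a), each $\ell_j$ other than $[c_0]$ and $[c_n]$ must be a one-sided limit of $[\varphi_t]$ at $t=x_j$. Say that $\xi_k$ \emph{selects} the point $(x_j,y_j)$ if
\[
x_j\in\{t_k,t_{k+1}\},\qquad\xi_k(y_j)\ne0,\qquad
\xi_k(y_l)=0\ \text{ whenever }l\ne j,\ x_l=x_j.
\]
In (\ref{dual}), coefficients with the same abscissa keep a constant proportion as $t$ varies. Hence:
\begin{itemize}
\item[$(*)$] For every choice of $\xi_k\in\Xi_k$, $k=0,\dots,m$, each point with $\ell_j\notin\{[c_0],[c_n]\}$ is selected by some $\xi_k$.
\end{itemize}
The exceptions in $(*)$ are at most one point on $x=0$ and at most one on $x=1$.

\emph{Step 4. The points are the corners of a staircase.}
Let $1\le k\le m$, and suppose that $(x_j,y_j)$ is the only point on the line $x=t_k$. Since $\xi_{k-1}(y_j)\ge0\ge\xi_k(y_j)$, some convex combination $\zeta$ of $\xi_{k-1}$ and $\xi_k$ vanishes at $y_j$. At every other point these two functions obey the same sign condition. If $\zeta\equiv0$, both weights of the combination are positive, so $\xi_k(y_l)=0$ for all $l\ne j$, contrary to (\ref{few}). Otherwise $\zeta\in\Xi_{k-1}\cap\Xi_k$, and choosing $\zeta$ from both sets contradicts $(*)$.

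So there are exactly two points on $x=t_k$. One function cannot select both, hence $\xi_{k-1}$ selects one and $\xi_k$ selects the other. As the choice of the $\xi_k$ was arbitrary, it follows that
\begin{equation}\label{zero}
\text{every function in every $\Xi_k$ vanishes at some $y_j$.}
\end{equation}
This holds for $m=0$ as well. In that case $n+1\ge4$ forces two points on $x=0$, and $\xi_0$ must select one of them.

Write $\xi_k(y)=\sigma_k(y-\eta_k)$ with $\sigma_k\ne0$. For $1\le k\le m$, the two points on $x=t_k$ have the ordinates $\eta_{k-1}$ and $\eta_k$, and
\[
\xi_{k-1}(\eta_k)>0>\xi_k(\eta_{k-1}).
\]
Thus $\sigma_{k-1}$ and $\sigma_k$ both have the sign of $\eta_k-\eta_{k-1}$. Replacing $y$ by $1-y$ if necessary, we get $\sigma_k>0$ for all $k$ and $\eta_0<\dots<\eta_m$.

If $(0,\eta_0)$ were not one of the points, then $\xi_0+\varepsilon$ would belong to $\Xi_0$ for all small $\varepsilon>0$, contrary to (\ref{zero}). The functions $\xi_m-\varepsilon$ show in the same way that $(1,\eta_m)$ is one of the points. Neither of these two points is selected, so their functionals are $[c_0]$ and $[c_n]$ respectively. By the sign conditions, a second point on $x=0$ can only lie below $(0,\eta_0)$, and a second point on $x=1$ can only lie above $(1,\eta_m)$. Since $\min y_j=0$ and $\max y_j=1$, the points are the corners of a staircase. We number them along it, and define $\nu$, $\mu$ and $N$ as before.

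\emph{Step 5. $P_j=G_j$.}
Let $R\in U$. The two conditions $\tilde\ell_j(R)=0$ with $x_j=t_k$, $1\le k\le m$, say that $e_{t_k}$ divides $R$. Those with $x_j=0$ say that $s^\nu$ divides $R$. Those with $x_j=1$ say that $\deg R\le n+2-\mu=\deg N+1$. Thus $U=NV_1$. As $R_j(1)=N(1)=1$, we obtain $R_j=Nd_{z_j}$, where $z_j$ is an affine function of $y_j$.

The polynomial $R_0=s^2P_0$ is divisible by $s^{\nu+1}$. This is clear for $\nu=1$, and for $\nu=2$ it follows from $\ell_1=[c_0]$ and $\ell_1(P_0)=0$. Hence $z_0=0$. The polynomial $R_n=P_n$ has degree at most $\deg N$. This is clear for $\mu=1$, and for $\mu=2$ it follows from $\ell_{n-1}=[c_n]$. Hence $z_n=1$. Since $y_0=0$ and $y_n=1$, we have $z_j=y_j$ for all $j$, that is, $P_j=G_j$.
\end{proof}

Both theorems carry over to discrete time, where the maximal pyramids are ordinary simplices. Let $\mathcal{S}^n$ be the set of monic real polynomials of degree $n$ with all roots in $|z|<1$, and put
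\[
(Tf)(z)=(z+1)^nf\Big(\frac{z-1}{z+1}\Big).
\]

\begin{corollary}
The $n$-dimensional simplices that are maximal convex subsets of the closure of $\mathcal{S}^n$ are exactly the sets $\operatorname{conv}\{TG_0,\dots,TG_n\}$ arising from staircases. Their interiors cover $\mathcal{S}^n$.
\end{corollary}

\begin{proof}
The map $T$ is a linear automorphism of $V_n$ that takes $\widehat{\mathcal{H}}$ onto the set of positive multiples of $\mathcal{S}^n$. It therefore matches the maximal open convex cones in these two sets. Each $TG_j$ is monic of degree $n$, because $c_n(TG_j)=G_j(1)=1$. Now apply Theorems~\ref{exist} and~\ref{class}.
\end{proof}

\section{Polytopes from second order factors}

We now apply the construction of \cite{DEB} to an arbitrary stable polynomial. Write it as
\[
a^0(s)=\prod_{k=1}^m(s^2+p_ks+q_k)\qquad\text{or}\qquad
a^0(s)=(s+r)\prod_{k=1}^m(s^2+p_ks+q_k),
\]
according as $n=2m$ or $n=2m+1$, with $p_k,q_k,r>0$. Let $a^{2k-1}$ and $a^{2k}$ be obtained from $a^0$ by replacing the $k$th quadratic factor with $s^2+q_k$ and with $s^2+p_ks$ respectively. For odd $n$, let $a^n$ be obtained by replacing $s+r$ with $s$. Put
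\begin{equation}\label{poly}
\mathcal{Q}=\operatorname{conv}\{a^0,a^1,\dots,a^n\}.
\end{equation}
The relative interior of $\mathcal{Q}$ consists of the convex combinations with all weights positive. By partial fractions, it is the ordinary interior when the factors are pairwise coprime. We write $z_+=\max\{z,0\}$.

\begin{theorem}\label{criterion}
The relative interior of the polytope (\ref{poly}) lies in $\mathcal{H}^n$ if and only if
\begin{equation}\label{cond}
q_l-p_l^2\le q_k-\Big(\sqrt{q_k}-\sqrt{p_lq_l/p_k}\Big)_+^2\qquad(1\le k,l\le m).
\end{equation}
For $p_k=q_k=\alpha_k$ this condition becomes
\begin{equation}\label{alpha}
\max_{1\le l\le m}\alpha_l(1-\alpha_l)\le\min_{1\le k\le m}\alpha_k.
\end{equation}
It holds whenever all $\alpha_k\ge1/4$, and for $n\ge4$ the constant $1/4$ cannot be lowered.
\end{theorem}

\begin{proof}
We use the zero exclusion principle \cite{Barmish,BCK}. The relative interior is connected and contains stable points near $a^0$. So it is stable if and only if no combination of the quotients $a^j/a^0$ with all weights positive vanishes at a point $i\omega$, $\omega\ge0$. These quotients are
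\[
1,\qquad u_k=\frac{s^2+q_k}{s^2+p_ks+q_k},\qquad
v_k=\frac{s^2+p_ks}{s^2+p_ks+q_k},
\]
together with $w=s/(s+r)$ for odd $n$. At $s=0$ every such combination is positive.

Let $s=i\omega$ with $\omega>0$, and put $x=\omega^2$. Then $0<\arg w<\pi/2$. Up to positive factors, $u_k$ and $v_l$ are equal to
\[
(q_k-x)(q_k-x-ip_k\omega)\qquad\text{and}\qquad x(x+p_l^2-q_l)+ip_lq_l\omega.
\]
Thus $\operatorname{Im}v_l>0$ and $\operatorname{Re}u_k\ge0$, and $\operatorname{Im}u_k<0$ exactly when $x<q_k$. For such $x$, the number $\operatorname{Im}(v_l\overline{u_k})$ has the sign of
\[
F_{kl}(x)=p_l^2-q_l+x+\kappa\,\frac{q_k-x}{x},\qquad\kappa=\frac{p_lq_l}{p_k}.
\]
The infimum of $x+\kappa(q_k-x)/x$ on $(0,q_k)$ is $2\sqrt{\kappa q_k}-\kappa$ if $\kappa<q_k$, and is $q_k$ otherwise. Hence (\ref{cond}) says exactly that $F_{kl}\ge0$ on $(0,q_k)$ for all $k,l$.

\emph{Sufficiency.} Assume (\ref{cond}) and fix $\omega>0$. If no $u_k$ has negative imaginary part, then every positive combination has positive imaginary part. Otherwise let $-\psi\in(-\pi/2,0)$ be the least argument of a nonzero $u_k$. For this $k$, the inequality $F_{kl}(x)\ge0$ gives $\arg v_l\le\pi-\psi$ for all $l$. So all the quotients lie in the closed half-plane $\operatorname{Im}(e^{i\psi}z)\ge0$, and $1$ lies in its interior. No positive combination vanishes.

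\emph{Necessity.} If $F_{kl}(x)<0$ for some $x\in(0,q_k)$, then $\arg v_l-\arg u_k>\pi$. The three angles between $u_k$, $1$ and $v_l$ around the origin are all less than $\pi$, so the nonnegative combinations of these numbers fill $\mathbb{C}$. One of them cancels the sum of all the quotients. This gives a vanishing combination with all weights positive.

Finally, let $p_k=q_k=\alpha_k$. If $\alpha_k\le\alpha_l$, then (\ref{cond}) reads $\alpha_l(1-\alpha_l)\le\alpha_k$. If $\alpha_k>\alpha_l$, this inequality is automatic, and so is (\ref{cond}), whose right side is $2\alpha_l-\alpha_l^2/\alpha_k>\alpha_l$. This proves (\ref{alpha}). The left side of (\ref{alpha}) is at most $1/4$, and (\ref{alpha}) fails when $\alpha_1=1/2$ and $\alpha_2<1/4$.
\end{proof}

\end{document}
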